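# Coordinate great circle descent without unique searches: linear convergence for analytic losses and almost all lasso weights

Claude

*Autonomous unpublished manuscript*

Coordinate great circle descent minimizes a penalized loss on the unit sphere by exact one-dimensional searches. Zeng and Wu (2013) showed that its limit points are stationary if the objective has a unique minimizer on every coordinate great circle. We remove this assumption for analytic losses and piecewise polynomial $C^1$ penalties, with ties broken toward the current point. For all lasso weights outside a closed null set, the whole sequence converges linearly from every initial point and identifies the support of its limit. An exceptional set is unavoidable: we give a least squares problem in four variables on which the algorithm approaches a cycle of non-stationary points. For a quadratic loss satisfying a mild eigenvalue condition, any fixed initial point and almost all weights, occasional random shuffling of the coordinates makes the limit a strict local minimizer with probability one.

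**AMS 2000 subject classifications:** Primary 90C26; secondary 62J07, 65K05.

**Keywords and phrases:** Coordinate descent algorithm, Linear convergence, Penalization, Saddle point, Single-index model, Unit-norm constraint.

## 1. INTRODUCTION

Variable selection in a single-index model or in principal component analysis leads to an optimization problem whose unknown is a direction. With a penalty such as the lasso (Tibshirani, 1996) or the SCAD (Fan and Li, 2001), the problem is

$$\min_{\beta}\ Q(\beta)=\ell(\beta)+\sum_{k=1}^p p(|\beta_k|;\lambda_k)\quad\text{subject to}\quad\beta^T\beta=1.\tag{1}$$

Ordinary coordinate descent (Tseng, 2001) leaves the sphere. Zeng and Wu (2013) therefore replaced coordinate lines by great circles through the coordinate vectors. Their Theorem 1 assumes that $Q$ has a unique minimizer on every such circle and concludes that the algorithm reaches a coordinate minimum point. The closed-map argument behind it concerns limit points and gives no rate. Their Theorem 2 shows that coordinate minimum points are stationary. They left open whether the output is a local minimizer, as it was in all of their 1,000 simulated problems.

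Uniqueness is the usual protection against the cycling found by Powell (1973). It is still assumed in recent analyses of cyclic exact minimization on manifolds, such as Peng and Vidal (2023) and the preprint *Sparse Factor Rotation* (2026). The latter avoids it, for limit points, by sampling coordinates at random. Other analyses use gradient or proximal steps, which guarantee sufficient decrease (Attouch et al., 2013; Gutman and Ho-Nguyen, 2023; Yuan, 2023). Support identification is typically proved under a nondegeneracy assumption on the limit (Klopfenstein et al., 2020; Solari, 2026). Saddle avoidance is known for smooth unconstrained coordinate gradient methods with a random initial point (Lee et al., 2019; Chen et al., 2025) or random step sizes (Chen et al., 2021). These results do not cover exact great circle searches, which can jump across the sphere, have no step size, and can send an open set to one point.

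In this article we keep the exact searches and prove three results.

1. For every analytic loss and almost every vector of lasso weights, the algorithm converges linearly from every initial point and identifies the support. The same holds for a fixed piecewise polynomial $C^1$ penalty and almost every linear term in the loss (Theorem 1). Neither uniqueness nor nondegeneracy is assumed.
2. The words "almost every" cannot be dropped, even for a positive definite quadratic loss (Example 1).
3. For a quadratic loss and a piecewise quadratic penalty satisfying an eigenvalue condition, a fixed initial point and almost all parameters, the limit is almost surely a strict local minimizer if the order of the coordinates is occasionally shuffled (Theorem 2).

That generic linear perturbations make critical points nondegenerate is known (Drusvyatskiy et al., 2016). The main work here is to control limit points that are not yet known to be critical.

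Section 2 describes the algorithm and the assumptions. Section 3 proves convergence, and Section 4 treats the quadratic loss. Section 5 applies the results to single-index models. Section 6 lists what remains open.

## 2. THE ALGORITHM AND ITS ASSUMPTIONS

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, $p\ge2$, and let $\mathbb S_A$ consist of its points with support contained in $A$. We call the points $\pm e_j$ *poles*. For $\beta\ne\pm e_j$, let $u$ be obtained from $\beta$ by setting the $j$th entry to zero and normalizing, and put

$$C_j(\beta)=\{ce_j+su:\ c^2+s^2=1\}.$$

The algorithm starts at $\beta^0\in\mathbb S$ and runs in *sweeps* of $p$ steps. Each sweep uses every index once, in an order that may change between sweeps. Step $n$, with index $j$, is skipped if $\beta^{n-1}=\pm e_j$. Otherwise $\beta^n$ minimizes $Q$ on $C_j(\beta^{n-1})$. If there are several minimizers, we take one nearest to $\beta^{n-1}$. The order $1,\dots,p$ gives the algorithm of Zeng and Wu (2013). A *coordinate minimum point* is a point $\beta$ that minimizes $Q$ on every circle $C_j(\beta)$ that is defined.

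We write the objective as

$$Q(\beta)=f(\beta)+\sum_{k=1}^p\theta_k\phi(\beta_k),\qquad f(\beta)=\ell(\beta)+\sum_{k=1}^p\rho_k(|\beta_k|),\tag{2}$$

where either $\phi(t)=|t|$ or $\phi(t)=t$. In the first case $\theta$ is a vector of lasso weights, and $\rho_k=0$ gives the weighted lasso. In the second case $\theta$ is a linear term of the loss. We assume throughout:

**(A)** The loss $\ell$ is real analytic in a neighborhood of $\mathbb S$. Each $\rho_k$ is continuously differentiable on $[0,1]$ and piecewise polynomial with finitely many knots.

This covers the lasso, the elastic net, the SCAD and the minimax concave penalty.

Let $\beta$ have support $A$. For $k\in A$, put $g_k(\beta)=\partial_kf(\beta)+\theta_k\phi'(\beta_k)$. Since $t\phi'(t)=\phi(t)$,

$$\mu(\beta):=\sum_{k\in A}\beta_kg_k(\beta)=Q(\beta)-f(\beta)+\sum_{k\in A}\beta_k\partial_kf(\beta).\tag{3}$$

If $\beta$ is not a pole and $j\in A$, then $d_j=e_j-\beta_j\beta$ is tangent to $C_j(\beta)$, and the derivative of $Q$ along it is $g_j-\beta_j\mu$. The vectors $d_j$, $j\in A$, span the tangent space $T$ of $\mathbb S_A$ at $\beta$. For $k\notin A$, the one-sided derivatives along $C_k(\beta)$ are

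$$D_k^\pm(\beta)=\pm\partial_k\ell(\beta)+\rho_k'(0)+\theta_k\phi(\pm1).$$

If no $|\beta_k|$ with $k\in A$ is a knot, the Hessian of $Q$ on $\mathbb S_A$ is

$$H(v,v')=v^T\nabla_A^2f(\beta)\,v'-\mu(\beta)\,v^Tv',\qquad v,v'\in T.\tag{4}$$

The uniqueness assumption is restrictive, and perturbation does not restore it. It fails on every circle when $Q$ is even. It also fails when $p\ge3$ and, for some $j$, both values $Q(\pm e_j)$ exceed the maximum of $Q$ on the equator $\{\beta_j=0\}$. Indeed, if the minimizer $y(u)$ on the circle through $e_j$ and $u$ were always unique, then $u^Ty(u)$ would be continuous, odd and nowhere zero on the connected equator. This second case contains an open set of quadratic problems.

## 3. CONVERGENCE ANALYSIS

**Theorem 1.** *Assume (A), and let $\phi$ be either of the two functions above. There is a closed set $N\subset\mathbb R^p$ of measure zero, depending only on $\ell$, the $\rho_k$ and $\phi$, with the following property. If $\theta\notin N$, then $Q$ has finitely many coordinate minimum points, and for every initial point and every sequence of sweep orders:*

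*(i) $\beta^n$ converges to a coordinate minimum point $\beta^*$, which is stationary;*

*(ii) $\beta^n$ has the same support and signs as $\beta^*$ for all large $n$;*

*(iii) $\|\beta^n-\beta^*\|\le C\kappa^n$ for some $C<\infty$ and $\kappa<1$, which may depend on the run.*

*If $\ell$ is a polynomial, $N$ lies in the zero set of a nonzero polynomial.*

The proof counts dimensions, using standard facts on o-minimal structures (van den Dries, 1986, 1998; Pillay, 1988). Call a set *definable over* a real tuple $b$ if a first-order formula describes it using $+,\cdot,<$, the entries of $b$, the coefficients and knots of the $\rho_k$, and the restriction of $\ell$ to a fixed closed shell around $\mathbb S$. "Definable" alone means that $b$ is empty. By (A) this structure is o-minimal, so the following hold.

- A set definable over some tuple is a finite union of cells. In $\mathbb R^d$ it has measure zero exactly when its dimension is less than $d$, and its closure has the same dimension.
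- Let $\operatorname{rk}(a/b)$ be the least dimension of a set that is definable over $b$ and contains $a$, and write $\operatorname{rk}(a)$ when $b$ is empty. Then $\operatorname{rk}(a,a'/b)=\operatorname{rk}(a/a',b)+\operatorname{rk}(a'/b)$.

We say that $b$ *determines* $a$ if $\operatorname{rk}(a/b)=0$, that is, if $a$ lies in a finite set definable over $b$. This relation is transitive and implies $\operatorname{rk}(a)\le\operatorname{rk}(b)$. Call $\theta$ *generic* if $\operatorname{rk}(\theta)=p$. There are only countably many formulas, so almost every $\theta$ is generic. No entry of a generic $\theta$ lies in a finite definable set.

**Lemma 1.** *If $\theta$ is generic, $Q$ is not constant on any arc of a circle $C_j(\beta)$. In particular, it has finitely many minimizers on each circle.*

*Proof.* On a suitable subarc, $Q$ agrees with $\tilde Q(y)=\ell(y)+\sum_k\{q_k(y_k)+\epsilon_k\theta_ky_k\}$, where $\epsilon_k=\pm1$ and the polynomials $q_k$ come from a fixed finite list. If $\tilde Q$ is constant on the subarc, analyticity makes it constant on the whole circle. The equation $\tilde Q(e_j)=\tilde Q(-e_j)$ then puts $\theta_j$ in a finite definable set, a contradiction. Finally, an infinite set of minimizers would contain an arc. □

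A *level sweep* with order $(j_1,\dots,j_p)$ is a sequence of non-poles $x^0,\dots,x^p$ such that, for each $i$, both $x^{i-1}$ and $x^i$ minimize $Q$ on $C_{j_i}(x^{i-1})$. All its points have the same value $h$. Let $R_j$ be the matrix that changes the sign of the $j$th coordinate.

**Lemma 2.** *If $\theta$ is generic, the points of any level sweep have a common support $A$, and:*

*(a) $x^i=\Gamma_ix^{i-1}$ for some $\Gamma_i\in\{\pm I,\pm R_{j_i}\}$ such that $Q\circ\Gamma_i=Q$ on $\mathbb S_A$;*

*(b) $D_k^\pm(x^i)\ne0$ for all $k\notin A$;*

*(c) no $|x_k^i|$ with $k\in A$ is a knot, the Hessian $H$ at $x^i$ is nondegenerate, and $H(d_k,d_l)\ne0$ for all $k,l\in A$.*

*Proof.* Let $Z_i$ be the set of zero coordinates of $x^i$, and define the state

$$w^i=\big(x^i,\ h,\ (\theta_k)_{k\in Z_i}\big).$$

The point $x^i$ lies on a sphere of dimension $p-|Z_i|-1$, so $\operatorname{rk}(w^i)\le p$.

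We first show that every state determines $\theta$. Fix $i$, and write $j=j_i$ and $x=x^{i-1}$. If $x_j=0$, then $\theta_j$ is part of $w^{i-1}$. Otherwise $g_j(x)=x_j\mu(x)$, and by (3) this equation expresses $\theta_j$ in terms of $x$ and $h$. Since $\phi$ is multiplicative, on the circle $C_j(x)$ we have

$$Q(ce_j+su)=f(ce_j+su)+\theta_j\phi(c)+\Lambda\phi(s),\qquad\Lambda=\sum_{k\ne j}\theta_k\phi(u_k).\tag{5}$$

At $x$ we have $s\ne0$, so the equation $Q(x)=h$ gives $\Lambda$. Thus $w^{i-1}$ determines $(u,\theta_j,\Lambda)$. By Lemma 1, this triple determines both $x^{i-1}$ and $x^i$, and hence $h$. Because $x^i$ is not a pole, $Z_i\subset Z_{i-1}\cup\{j\}$. So $w^{i-1}$ determines $w^i$, and by symmetry $w^i$ determines $w^{i-1}$.

Every index occurs in the sweep, so each state determines all of $\theta$. Hence $\operatorname{rk}(w^i)=p$, and additivity forces

$$\operatorname{rk}(x^i)=p-|Z_i|-1,\qquad\operatorname{rk}(h/x^i)=1,\qquad\operatorname{rk}\big((\theta_k)_{k\in Z_i}/x^i,h\big)=|Z_i|.\tag{6}$$

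To prove (a), write $x^{i-1}=ce_j+su$ and $x^i=c'e_j+s'u$. Suppose that $(\phi(c),\phi(s))\ne(\phi(c'),\phi(s'))$. For fixed $u$, the minimum of (5) over the circle is a concave function of $(\theta_j,\Lambda)\in\mathbb R^2$. These two pairs are distinct supergradients of it at the actual value of $(\theta_j,\Lambda)$. The points where this function is not differentiable form a null set definable over $u$. Hence $\operatorname{rk}(\theta_j,\Lambda/u)\le1$.

Let $B$ be the support of $u$. The state $w^{i-1}$ is determined by $u$, $\theta_j$, $\Lambda$ and the $\theta_k$ with $k\notin B\cup\{j\}$. Therefore

$$\operatorname{rk}(w^{i-1})\le(|B|-1)+1+(p-|B|-1)=p-1,$$

a contradiction. So the two pairs are equal.

If $\phi(t)=t$, this means $x^i=x^{i-1}$, and we take $\Gamma_i=I$. If $\phi(t)=|t|$, it means $x^i=\Gamma_ix^{i-1}$ with $\Gamma_i\in\{\pm I,\pm R_j\}$. The support $A$ and the penalty are then unchanged, so $x^{i-1}$ lies in the definable set $\{y\in\mathbb S_A:\ell(\Gamma_iy)=\ell(y)\}$. By (6) this set has interior in $\mathbb S_A$. Since $\mathbb S_A$ is connected and $\ell$ is analytic, the set is all of $\mathbb S_A$. This proves (a).

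If $D_k^+(x^i)$ or $D_k^-(x^i)$ vanished, $x^i$ would determine $\theta_k$, contrary to (6). This proves (b).

If $|x^i_k|$ were a knot for some $k\in A$, then $\operatorname{rk}(x^i)\le|A|-2$, again contrary to (6). By (3) and (6), $x^i$ does not determine $\mu(x^i)$. However, given $x^i$, the form (4) is degenerate for only finitely many values of $\mu$. Also $d_k^Td_l=\delta_{kl}-x^i_kx^i_l\ne0$ for $k,l\in A$, so $H(d_k,d_l)$ vanishes for only one value of $\mu$. This proves (c). □

*Proof of Theorem 1.* The set of $\theta$ for which the conclusion of Lemma 2 fails is definable and contains no generic point. It therefore has dimension less than $p$. Let $N$ be its closure. If $\ell$ is a polynomial, $N$ is semialgebraic and so lies in an algebraic hypersurface. Fix $\theta\notin N$.

A coordinate minimum point that is not a pole forms a constant level sweep. By (c) it is a nondegenerate critical point of $Q$ on $\mathbb S_A$, where $A$ is its support. It is thus isolated among coordinate minimum points with that support. The set of all coordinate minimum points is countable and definable over $\theta$, hence finite. These points are stationary by Theorem 2 of Zeng and Wu (2013), which needs only a differentiable loss and penalties that are differentiable on the positive axis and right-differentiable at zero.

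Now consider a run, and let $h$ be the limit of the nonincreasing sequence $Q(\beta^n)$.

*Step 1: poles.* For each $k$, a circle containing $\pm e_k$ is searched during the first two sweeps. Indeed, if step $k$ is skipped, the next step with another index searches such a circle. Hence $Q(\beta^{2p})\le Q(\pm e_k)$ for all $k$. If a pole is a limit point, it follows that $Q(\beta^n)=h$ for $n\ge2p$. By the tie rule the sequence is then constant from step $2p$ on, and (i)–(iii) hold. So assume that no pole is a limit point.

*Step 2: limiting sweeps.* Take any sequence of pairs of consecutive sweeps tending to infinity. Pass to a subsequence along which the two orders are fixed and the $2p+1$ iterates converge to $x^0,\dots,x^{2p}$. Away from the poles, $C_j(\beta)$ depends continuously on $\beta$. Hence each $x^i$ minimizes $Q$ on the corresponding circle through $x^{i-1}$. All the values equal $h$, so both halves are level sweeps. By Lemma 2 they have a common support $A$.

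*Step 3: support and convergence.* Consider a step with index $k\notin A$, whose output $y$ tends to $x^i$. Minimality of $x^i$ and (b) give $D_k^\pm(x^i)>0$. If $y_k\ne0$, minimality of $y$ gives $g_k(y)-y_k\mu(y)=0$. But as $y\to x^i$ with $y_k$ of a fixed sign $\pm$,

$$\pm\{g_k(y)-y_k\mu(y)\}\to D_k^\pm(x^i)>0.$$

So $y_k=0$ far enough along the subsequence. Steps with other indices preserve this zero. Hence, eventually, all iterates of the second sweep, including its starting point, have support exactly $A$.

Now let $y\to x^{i-1}$ and $y'\to x^i$ be consecutive iterates of the second sweep. The matrix $\Gamma_i$ in (a) preserves the circle being searched and the values of $Q$ on $\mathbb S_A$. So $\Gamma_iy'$ is also a minimizer on that circle, and it tends to $x^{i-1}$. The tie rule gives

$$\|y'-y\|\le\|\Gamma_iy'-y\|\to0.$$

The second limiting sweep is therefore constant, and its point is a coordinate minimum point.

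The initial sequence of pairs was arbitrary. Consequently $\|\beta^n-\beta^{n-1}\|\to0$, and all limit points lie in the finite set of coordinate minimum points. The whole sequence therefore converges to one such point $\beta^*$. The statement on supports now gives (ii).

*Step 4: the rate.* Let $A,T,H,d_j$ refer to $\beta^*$, and put $q(v)=H(v,v)$. Minimality and (c) give $q(d_j)>0$ for $j\in A$. Use the orthogonal projection $v(y)$ of $y$ onto $T$ as a chart of $\mathbb S_A$ near $\beta^*$. In this chart,

$$Q(y)-h=\tfrac12q(v(y))+O(\|v(y)\|^3).\tag{7}$$

A late step with index $j\notin A$ does not move, because its circle meets $\mathbb S_A$ only in two antipodal points. For $j\in A$ and $y\in\mathbb S_A$ near $\beta^*$, the implicit function theorem gives a unique critical point $\Phi_j(y)$ of $Q$ on $C_j(y)$ near $\beta^*$. It satisfies

$$v(\Phi_j(y))=P_jv(y)+O(\|v(y)\|^2),\qquad P_jv=v-\frac{H(d_j,v)}{q(d_j)}\,d_j.\tag{8}$$

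All late steps with index $j\in A$ are given by $\Phi_j$.

For an order $\pi$, let $M_\pi$ be the product of the $P_j$, $j\in A$, applied in that order. Note that $q(v)-q(P_jv)=H(d_j,v)^2/q(d_j)\ge0$. If $q(M_\pi v)=q(v)$, then every $P_j$ fixes $v$, so $H(d_j,v)=0$ for all $j\in A$, and $v=0$. Hence there is $a>0$ such that

$$q(v)-q(M_\pi v)\ge a\|v\|^2\qquad\text{for all }v\in T\text{ and all }\pi.\tag{9}$$

Put $v_m=v(\beta^{mp})$ and $\Delta_m=Q(\beta^{mp})-h\ge0$. For large $m$, (7)–(9) give

$$\Delta_m-\Delta_{m+1}\ge\tfrac a4\|v_m\|^2,\qquad\Delta_m\le C'\|v_m\|^2.$$

So $\Delta_m$ decays geometrically, and so does $\|v_m\|^2\le4\Delta_m/a$. By (8) the same holds for the iterates within each sweep. This proves (iii). □

Step 1 and the construction of level sweeps in Step 2 use only the continuity of $Q$. Under uniqueness every level sweep is constant, so these two steps also recover the limit-point statement of Zeng and Wu (2013), which does not require (A).

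## 4. THE QUADRATIC LOSS FUNCTION

We now take $\ell(\beta)=\frac12\beta^TS\beta-r^T\beta$ with $S$ symmetric. The main case is

$$Q(\beta)=\tfrac12\beta^TS\beta-r^T\beta+\sum_{k=1}^p\lambda_k|\beta_k|.\tag{10}$$

Theorem 1 applies to (10) for every $(S,r)$ and almost every $\lambda$, and also for every $(S,\lambda)$ and almost every $r$. The next example shows that it cannot hold for all data. The cycling is of the type found by Powell (1973), but here the loss is a strictly convex quadratic.

**Example 1.** Let $p=4$, and let $S$ be the circulant matrix with first row $(100,31,-18,31)$. Its eigenvalues are $20,118,118,144$. Take any weights $\lambda_k\ge0$ and $r_k=3\sqrt{85}+\lambda_k$. We show that, from an open set of initial points, the algorithm with order $1,2,3,4$ has as its limit points the four cyclic shifts of $(1,2,4,8)/\sqrt{85}$. None of them is stationary, although every search performed has a unique minimizer.

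Let $B$ be the circulant matrix with first row $(0,2,-5,2)$, and define

$$F(z)=\frac72\,\frac{z^TBz}{\|z\|^2}+\frac{17}2\Big(\frac{\mathbf 1^Tz}{\|z\|}-\frac{15}{\sqrt{85}}\Big)^2.$$

On the sphere, $Q=F+\sum_k\lambda_k(|\beta_k|-\beta_k)+\text{const}$. The sum is nonnegative and vanishes on the positive orthant, where all minimizers below lie. So we may work with $F$, which is invariant under positive scaling and cyclic shifts.

For $z^*=(1,2,4,8)$ we have $Bz^*=(0,-30,15,0)$ and $z^{*T}Bz^*=0$. The first term of $F$ therefore vanishes on the plane spanned by $e_1$ and $z^*$. On the corresponding circle, $F$ has exactly two minimizers, the directions of $z^*$ and of $(16,2,4,8)$, and both are nondegenerate. For $z$ close to $z^*$, the search with index 1 thus chooses between a *near* and a *far* local minimizer, each depending smoothly on $z$.

Use the coordinates $a_i=\log\{z_{i+1}/(2z_i)\}$, $i=1,2,3$. Since $\nabla F(z^*)=7Bz^*/85$,

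$$F=\tfrac{84}{17}a_2+O(\|a\|^2).\tag{11}$$

In particular $z^*$ is not stationary. The near minimizer is within $O(\|a\|)$ of $z$ on the circle, where the slope is $O(\|a\|)$. Its value is therefore $\frac{84}{17}a_2+O(\|a\|^2)$.

After a cyclic shift, the far minimizer is $(z_2,z_3,z_4,t)$, where $t$ is near $16$ and $\partial_4F(z_2,z_3,z_4,t)=0$. Direct differentiation gives

$$85\,\partial_4\partial_iF(z^*)=7\Big\{B_{4i}-\frac{16}{85}(Bz^*)_i\Big\}-7\Big(1-\frac{3z_i^*}{17}\Big),$$

and these four numbers are $\frac7{17}(20,0,-19,7)$. Linearizing the equation for $t$, we find that the shifted far minimizer has coordinates

$$\Psi(a)=\Big(a_2,\ a_3,\ \tfrac5{14}(a_2+a_3)+O(\|a\|^2)\Big).$$

Consider the open set

$$U=\{0<a_2<\delta,\ \ |a_1|<2a_2,\ \ 0.7<a_3/a_2<0.9\}.$$

The map $w\mapsto\frac5{14}(1+1/w)$ sends $[0.7,0.9]$ into $[0.75,0.87]$. Hence $\Psi(U)\subset U$ for small $\delta$, and $a_2$ shrinks by a factor of at most $0.9$ at each application. By (11) the far minimizer has value $\frac{84}{17}a_3+O(a_2^2)$. On $U$ this is strictly below the value of the near minimizer when $\delta$ is small. So the algorithm always takes the far minimizer. Up to cyclic shifts it iterates $\Psi$, and $a\to0$. This proves the claim.

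We turn to the question of local minimality, under one more condition.

**(B)** The pieces of the $\rho_k$ have degree at most two. For each $A$ with $|A|\ge3$ and each choice of pieces, the matrix $S_{AA}+\operatorname{diag}(\rho_k'')_{k\in A}$ does not have exactly two distinct eigenvalues.

For (10), this is a condition on the principal submatrices of $S$. A symmetric matrix $G$ has at most two distinct eigenvalues exactly when $I,G,G^2$ are linearly dependent, which is a polynomial condition. So (B) holds for almost every $S$. It also holds almost surely for the centered Gram matrix of a design that has a density and at least three rows, however large $p$ is. To see that the polynomial condition is nontrivial there, take two orthogonal centered columns of different positive lengths and set the others to zero.

**Theorem 2.** *Let the loss be quadratic, assume (A) and (B), and fix any $\beta^0\in\mathbb S$. For almost every $\theta$, the conclusions of Theorem 1 hold, together with the following.*

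*(i) For any sweep orders, a limit with at most three nonzero entries is a strict local minimizer of $Q$ on $\mathbb S$.*

*(ii) Suppose that, for some $\eta>0$, each sweep uses each of the $p!$ orders with conditional probability at least $\eta$ given the past. Then the limit is a strict local minimizer with probability one.*

For example, in (ii) each sweep may use the order $1,\dots,p$ with probability $1-\varepsilon$ and a uniformly random order otherwise, for any $\varepsilon>0$.

Two things must be excluded: landing exactly on a saddle point, and approaching one without landing. For the first we use unsolvability by radicals, an idea applied to geometric optimization by Bajaj (1988). The proof of the next lemma follows the classical scheme of double transitivity and a transposition (Harris, 1979).

**Lemma 3.** *Let $K$ be algebraically closed of characteristic zero. Let $\gamma_1,\dots,\gamma_\nu\in K$ be distinct, $\nu\ge2$, and let $t_1,\dots,t_\nu$ be algebraically independent over $K$. Then*

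$$P(z)=\prod_i(z-\gamma_i)^2-\sum_it_i\prod_{l\ne i}(z-\gamma_l)^2$$

*is irreducible over $K(t)$, and its Galois group is the symmetric group on $2\nu$ letters.*

*Proof.* As a polynomial in $t$, $P$ has degree one, and its coefficients in $K[z]$ have no common root. So $P$ is irreducible by Gauss's lemma. This argument also applies when $\nu=1$.

Let $\mu$ be a root. The equation $P(\mu)=0$ expresses $t_1$ rationally in $\mu,t_2,\dots,t_\nu$. These elements are therefore algebraically independent and generate $K(t,\mu)$. Substituting for $t_1$ gives

$$\frac{P(z)}{\prod_{l\ge2}(z-\gamma_l)^2}=(z-\gamma_1)^2-(\mu-\gamma_1)^2-\sum_{i\ge2}t_i\Big\{\frac{(z-\gamma_1)^2}{(z-\gamma_i)^2}-\frac{(\mu-\gamma_1)^2}{(\mu-\gamma_i)^2}\Big\}.$$

Thus $P$ has degree one in $(t_2,\dots,t_\nu)$, with coefficients in $K(\mu)[z]$. The constant coefficient has the simple roots $\mu$ and $2\gamma_1-\mu$, and the roots $\gamma_i$ for $i\ge2$. The coefficient of $t_i$ does not vanish at $\gamma_i$ or at $2\gamma_1-\mu$. So the greatest common divisor of the coefficients is $z-\mu$. Hence $P(z)/(z-\mu)$ is irreducible over $K(t,\mu)$, and the Galois group is doubly transitive.

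Next write $P=(z-\gamma_1)^2\tilde P(z)-t_1\prod_{l\ge2}(z-\gamma_l)^2$, where $\tilde P$ is the analogous polynomial for the indices $2,\dots,\nu$. It is irreducible, hence separable, and $\tilde P(\gamma_1)\ne0$. Let $\Omega$ be the algebraic closure of $K(t_2,\dots,t_\nu)$. By Hensel's lemma, $P$ has $2\nu-2$ roots in $\Omega[[t_1]]$ that lift the roots of $\tilde P$. For the other two roots, $(z-\gamma_1)^2$ is $t_1$ times a unit, so they do not lie in $\Omega((t_1))$. The Galois group therefore contains a transposition. A doubly transitive group containing a transposition is the full symmetric group. □

The second lemma concerns the linearized sweeps from Step 4 above.

**Lemma 4.** *Let $\theta\notin N$, and let $\beta^*$ be a coordinate minimum point, not a pole, at which $H$ is not positive definite. For every nonzero $v\in T$ there is a product $M$ of matrices $M_\pi$ with $q(Mv)<0$.*

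*Proof.* Let $W$ be the set of $v$ with $q(Mv)\ge0$ for all such products. If $v\in W$, summing (9) shows that the images of $v$ tend to zero along every infinite sequence of orders. The converse holds because $q$ does not increase along these images. Hence $W$ is a linear subspace, and it is invariant under every $M_\pi$. By (9), $q$ is positive definite on $W$. So $T=W\oplus W^\perp$, where orthogonality refers to $H$.

Each $P_j$ is self-adjoint for $H$, so the adjoint of $M_\pi$ is the matrix of the reversed order. Thus $W^\perp$ is invariant too.

By Lemma 2(c), $H(d_k,d_l)\ne0$, so $P_l$ is injective on the range $d_k^\perp$ of $P_k$. The kernel of $M_\pi$ is therefore the line spanned by $d_k$, where $k$ is the first index of $A$ in $\pi$. Since $M_\pi$ preserves both summands, this line lies in $W$ or in $W^\perp$. This holds for every $k\in A$. No two of the $d_k$ are orthogonal, so they all lie in the same summand, and they span $T$. As $q$ is not positive definite on $T$, we conclude that $W=\{0\}$. □

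*Proof of Theorem 2.* Let $K_0$ be the countable field generated by the entries of $S,r,\beta^0$ and the coefficients and knots of the $\rho_k$. Almost every $\theta$ is generic and algebraically independent over $K_0$. Fix such a $\theta$; being generic, it lies outside $N$. Let $\beta^*$ be one of the finitely many coordinate minimum points, with support $A$.

*Step 1: a sufficient condition.* For $k\notin A$ we have $D_k^\pm(\beta^*)>0$. For a non-pole this follows from minimality and Lemma 2(b). At a pole, equality would put $\theta_k$ in a finite definable set.

Write a nearby point as $\beta=\sqrt{1-\|z\|^2}\,y+z$, with $y\in\mathbb S_A$ and $z$ supported outside $A$. Differentiating along the arc from $y$ to $\beta$ gives

$$Q(\beta)-Q(y)=\sum_{k\notin A}|z_k|\,D_k^{\operatorname{sign}z_k}(\beta^*)+o(\|z\|)\qquad\text{as }\beta\to\beta^*.$$

So $\beta^*$ is a strict local minimizer if it is a pole or if $H$ is positive definite. The latter is automatic when $|A|=2$, since then one vector $d_j$ spans $T$. It remains to exclude convergence to a point with $|A|\ge3$ at which $H$ is not positive definite. Fix such a point $\beta^*$.

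*Step 2: no iterate equals $\beta^*$.* Near $\beta^*$ on $\mathbb S_A$,

$$Q(y)=\tfrac12y^TGy-b^Ty+\text{const},$$

where $G$ is one of the matrices in (B) and each $b_k$ differs from $\pm\theta_k$ by an element of $K_0$. If $G$ were scalar, $H$ would be a multiple of the inner product, and it would be positive definite because $q(d_j)>0$. So by (B), $G$ has $\nu\ge3$ distinct eigenvalues $\gamma_i$.

Choose an orthonormal eigenbasis of $G$ with entries algebraic over $K_0$. Let $c_{i1},c_{i2},\dots$ be the coordinates of $b$ in the $i$th eigenspace, and put $t_i=\sum_lc_{il}^2$. Let $K\subset\mathbb C$ be the algebraic closure of the field generated by $K_0$, the $c_{il}$ with $l\ge2$, and the $\theta_k$ with $k\notin A$. The $t_i$ are algebraically independent over $K$. Let $L$ be the smallest subfield of $\mathbb C$ that contains $K(t)$ and is closed under radicals. It contains the $c_{i1}$, and hence the entries of $\theta$ and $\beta^0$.

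Every iterate lies in $L^p$, whatever the orders. Indeed, if $\beta^{n-1}\in L^p$, then $u\in L^p$. The new point $ce_j+su$ either has $cs=0$ or is a critical point of a trigonometric polynomial of degree at most two with coefficients in $L$. This polynomial is nonconstant by Lemma 1. So $c+s\sqrt{-1}$ is a root of a nonzero polynomial of degree at most four over $L$, which gives $c,s\in L$.

On the other hand, $(G-\mu I)\beta^*_A=b$ with $\mu=\mu(\beta^*)$. Since $c_{i1}\ne0$, we have $\mu\ne\gamma_i$. The constraint $\|\beta^*\|=1$ then becomes

$$\sum_i\frac{t_i}{(\mu-\gamma_i)^2}=1.$$

By Lemma 3, $\mu$ is a root of an irreducible polynomial whose Galois group is symmetric on $2\nu\ge6$ letters and so is not solvable. Hence $\mu\notin L$. But $\mu=\beta_A^{*T}(G\beta_A^*-b)$, so $\beta^*\notin L^p$.

*Step 3: proof of (i).* Suppose that $|A|=3$ and $\beta^n\to\beta^*$. Then $H$ is nondegenerate and indefinite on the plane $T$. Hence $q$ is negative definite on the line $P_jT$ for each $j\in A$. After a late step with index $j$ we have $\Phi_j(\beta^n)=\beta^n$. By (8), $v=v(\beta^n)$ satisfies $v=P_jv+O(\|v\|^2)$, and $v\ne0$ by Step 2. Then (7) gives $Q(\beta^n)<Q(\beta^*)$, which contradicts monotonicity.

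*Step 4: proof of (ii).* We combine Lemma 4 with the compactness of the unit sphere of $T$ and the fact that further sweeps do not increase $q$. This yields an integer $m_0$, a number $\delta>0$ and a Borel map that assigns to each $v\in T$ a list $\omega(v)$ of $m_0$ orders, such that

$$q(M_{\omega(v)}v)\le-\delta\|v\|^2.$$

Divide the run into blocks of $m_0$ sweeps. Call a block *successful* if its orders are $\omega(v(y))$, where $y$ is its starting point. Given the past, each block is successful with probability at least $\eta^{m_0}$. Almost surely, therefore, infinitely many blocks are successful.

Suppose also that $\beta^n\to\beta^*$. All late steps follow the maps $\Phi_j$, and $v(y)\ne0$ by Step 2. By (7) and (8), a late successful block ends at a value of at most

$$Q(\beta^*)-\tfrac\delta2\|v(y)\|^2+O(\|v(y)\|^3)<Q(\beta^*).$$

This again contradicts monotonicity. So convergence to $\beta^*$ has probability zero. There are finitely many such points, and the proof is complete. □

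In the simulation of Zeng and Wu (2013, Example 1), condition (B) holds almost surely, and $r$ has a density given the design and the tuning parameter. Their algorithm therefore converges linearly with probability one in that experiment. With occasional shuffling, its limit is almost surely a strict local minimizer.

## 5. APPLICATION TO SINGLE-INDEX MODELS

In the sim-lasso of Zeng et al. (2012), the update of the index vector has the form (10) once the local coefficients and kernel weights are held fixed. Its data $S$ and $r$ come from earlier iterations, so it would be awkward to assume that they are generic. Theorem 1 needs no such assumption.

Before each update, replace $\lambda_k$ by $\lambda_k+\xi_k$, where the $\xi_k$ are drawn independently and uniformly from $[0,\varepsilon]$. This changes the objective by at most $\varepsilon\sqrt p$ on the sphere. With probability one, the inner iteration then converges linearly and identifies its support, even if $S$ is singular. If (B) holds and the order is occasionally shuffled, its limit is almost surely a strict local minimizer of the perturbed subproblem. We make no claim about the outer alternation.

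Theorem 1 also applies directly to the least squares criterion of Ichimura (1993), taken without trimming. With a Gaussian kernel $\mathcal K$ of fixed bandwidth, this is

$$\ell(\beta)=\sum_i\Big\{y_i-\frac{\sum_{l\ne i}y_l\,\mathcal K(\beta^T(x_i-x_l))}{\sum_{l\ne i}\mathcal K(\beta^T(x_i-x_l))}\Big\}^2.$$

This loss is analytic and even. With a weighted lasso penalty, the uniqueness assumption fails on every circle. Nevertheless, for every data set and almost every vector of weights, the algorithm converges linearly from every initial point. The same conclusion holds for the first sparse principal component, where $r=0$ in (10).

## 6. DISCUSSIONS

Theorem 1 replaces a condition on all coordinate great circles by the exclusion of a null set of weights, which the user can avoid by an arbitrarily small random perturbation. Example 1 shows that a random initial point does not serve the same purpose.

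Several questions remain. For the fixed order $1,\dots,p$, we have proved local minimality only for limits with at most three nonzero entries. We do not know whether the eigenvalue condition in (B) is necessary. For a fixed loss, our result concerns almost every vector of weights, and it leaves open whether almost every common weight suffices. The constants in the linear rate are not explicit. Finally, the orthogonality constraints needed for further principal components are not covered.
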